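# A Short Convergence Proof of the Simplex Algorithm for Countable-state Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the simplex algorithm of Lee, Epelman, Romeijn, and Smith for discounted Markov decision processes (MDPs) with countably many states, finitely many actions, and unbounded rewards. Those authors proved that its policies improve monotonically and converge in value to optimality. Their proof uses complementary slackness for a countably-infinite linear program (CILP), two compactness arguments, and an analysis of the truncation sizes. We prove the same theorem, for the same algorithm and under the same assumptions, without these tools. The proof rests on one inequality, which says that a remote state is selected for a pivot only when little can be gained at earlier states. That inequality also shows that every iteration starting from a non-optimal policy ends in finite time. The argument is self-contained and uses only elementary probability and analysis.

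## 1 Introduction

Inventory and queueing models often place no upper limit on the state, and so lead to Markov decision processes (MDPs) with countably many states and unbounded rewards. In each period of such a process, a controller sees a state $s$, selects one of finitely many actions $a$, and earns an expected reward $r(s,a)$. The next state is $t$ with probability $p(t|s,a)$. The controller wants to maximize the expected discounted sum of rewards.

This problem can be written as a countably-infinite linear program (CILP). Lee, Epelman, Romeijn, and Smith [7] gave a simplex algorithm for it. The algorithm estimates reduced costs on larger and larger finite sets of states, and pivots once the best candidate is certain to be an improvement. Their main result, Theorem 4.13 of [7], is that the objective values converge to the optimal value. This paper gives a simpler proof of that theorem.

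### 1.1 Motivation and Contribution

The proof in [7] extracts a limit of the CILP iterates by compactness of the feasible region, and a limit of their value functions by Tychonoff's theorem. It shows that the two limits are complementary and feasible. It then concludes by a complementary slackness theorem (Theorem 3.8 there) and continuity of the objective in the product topology. The feasibility step needs three further results: the gain per pivot tends to zero (Lemma 4.11), the truncation size tends to infinity (Lemma 4.12), and the truncation error has a bound independent of that size (Proposition 4.5).

None of these steps' supporting results is needed here. Our argument runs as follows. Policies never repeat, so an infinite run must pivot at arbitrarily remote states. At a remote state, every weighted approximate reduced cost is small. The algorithm selects the largest one, so at that moment none of the others can be large. The increasing limit of the value functions therefore has no positive reduced cost, and a telescoping sum shows that it dominates the value function of every policy.

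The comparison behind this argument is a single inequality (Lemma 4.2). It also gives a short proof that the search for a pivot terminates, which is the subject of Appendix F of [7]. In addition, a stopping time replaces the series rearrangement in Appendix E of [7] and yields exactly the same error bound. We prove every fact about MDPs and CILPs that we use.

### 1.2 Literature Review

Finite-state truncations of policy iteration were studied by White [12]. For CILPs, Ghate, Sharma, and Smith [2] showed that a strictly improving sequence of pivots can converge to a suboptimal value. Ghate and Smith [3] gave a convergent simplex algorithm with finite iterations for nonstationary MDPs, and the proof in [7] follows the outline of theirs.

The closest work is [7] itself. Our comparisons and result numbers refer to its 2014 version; we have not compared the text of the journal version. The algorithm and the error bound are due to its authors, as are three ingredients that we retain:

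- the counting argument showing that the pivot states are unbounded;
- the comparison, through the pivoting rule, of a fixed state with a remote one;
- the bound (5) below for approximate reduced costs, which their termination proof uses to confine the candidates to a finite set.

Our observation is that this last bound also settles convergence, once it is combined with the fact that a pivot state lies inside its truncation.

The other tools are classical. Lemma 2.1 is essentially Proposition 6.10.1 of [8], and Proposition 3.1 is the usual correspondence between policies and occupancy measures. Lemma 2.2 underlies Howard's policy improvement step [5] and is often called the performance difference lemma [6]. Passing to a monotone limit of value functions is standard in the analysis of exact policy iteration (see Chapter 4 of [4]).

Later papers treat different algorithms. Sinha and Ghate [10] prove monotone convergence of a policy iteration method for robust nonstationary MDPs. Ryan, Smith, and Epelman [9] avoid duality in analyzing a simplex method for infinite network flows. Simplex methods for more general infinite linear programs appear in [1] and [11]. The latter also corrects the conditions of [1], and does not require iterations to take finite time.

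### 1.3 Organization

Section 2 states the model and two standard lemmas, and Section 3 states the CILP. Section 4 describes the algorithm and proves the theorem. Section 5 discusses what the proof depends on. Two routine verifications are in the appendices.

## 2 Countable-State MDP

### 2.1 Problem Formulation

Let $\mathcal S=\{1,2,\ldots\}$ be the set of states, $\mathcal A$ a finite set of actions, and $\alpha\in(0,1)$ the discount factor. A general policy may randomize and may depend on the whole history. It is *Markov* if it depends only on the period and the current state, and *stationary* if it depends only on the current state. We identify a stationary deterministic policy with a map $\sigma:\mathcal S\to\mathcal A$.

Write $S_n$ and $A_n$ for the state and action in period $n$, and $E_\pi^s$ for expectation under policy $\pi$ when $S_0=s$. Define
$$V_\pi(s)\triangleq E_\pi^s\sum_{n=0}^\infty\alpha^n r(S_n,A_n),\qquad V^\star(s)\triangleq\sup_\pi V_\pi(s),\tag{1}$$
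where the supremum is over all policies. We call $\pi$ *optimal* if $V_\pi=V^\star$.

**Assumption** (as in [7]; cf. Section 6.10 of [8]) *There are a function $w:\mathcal S\to(0,\infty)$, constants $\kappa\ge0$ and $\lambda\in[0,1)$, and an integer $J\ge1$ such that, for all $s\in\mathcal S$ and $a\in\mathcal A$:*

**A1** $|r(s,a)|\le w(s)$;

**A2** $\sum_t p(t|s,a)w(t)\le\kappa w(s)$;

**A3** $\alpha^J E_\pi^s w(S_J)\le\lambda w(s)$ *for every Markov deterministic policy $\pi$.*

As in [7], we also fix a probability distribution $\beta$ on $\mathcal S$ with
$$\beta(s)>0\ \text{ for all } s,\qquad \beta^Tw=\sum_s\beta(s)w(s)<\infty.\tag{2}$$
In particular, $\beta(s)w(s)\to0$ as $s\to\infty$.

### 2.2 Background

Let $L\triangleq(1-\lambda)^{-1}\sum_{j=0}^{J-1}(\alpha\kappa)^j$. The first lemma supplies the absolute convergence needed to exchange sums and expectations below.

**Lemma 2.1** *For every policy $\pi$ and state $s$,*
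$$E_\pi^s\sum_{n=0}^\infty\alpha^n w(S_n)\le Lw(s).\tag{3}$$
*Hence $V_\pi$ is well defined and $|V_\pi|\le Lw$.*

**Proof:** In Appendix A.

For any $y:\mathcal S\to\mathbb R$ with $|y|\le Lw$, define the *reduced cost* of $(s,a)$ relative to $y$ by
$$\gamma_y(s,a)\triangleq r(s,a)+\alpha\sum_t p(t|s,a)y(t)-y(s).\tag{4}$$
By A1 and A2,
$$|\gamma_y(s,a)|\le Cw(s),\qquad\text{where } C\triangleq1+\alpha\kappa L+L.\tag{5}$$
If $\sigma$ is stationary and deterministic, conditioning on the first transition in (1) gives
$$\gamma_{V_\sigma}(s,\sigma(s))=0\quad\text{for all } s.\tag{6}$$

The second lemma converts reduced costs into differences of values.

**Lemma 2.2** *If $|y|\le Lw$, then for every policy $\pi$ and state $s$,*
$$V_\pi(s)-y(s)=E_\pi^s\sum_{n=0}^\infty\alpha^n\gamma_y(S_n,A_n).\tag{7}$$
*In particular, if $\gamma_y\le0$ everywhere, then $V^\star\le y$.*

**Proof:** Given the history up to $(S_n,A_n)$, the mean of $y(S_{n+1})$ is $\sum_t p(t|S_n,A_n)y(t)$. The partial sums therefore telescope:
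$$E_\pi^s\sum_{n<m}\alpha^n\gamma_y(S_n,A_n)=E_\pi^s\sum_{n<m}\alpha^n r(S_n,A_n)+\alpha^mE_\pi^s y(S_m)-y(s).$$
Let $m\to\infty$. By (3), the term $\alpha^mE_\pi^s y(S_m)$ tends to zero. By (3), (5), and A1, dominated convergence applies to both sums. □

## 3 CILP Formulation

The linear program solved in [7] is
$$\begin{aligned}\text{(D)}\quad\max\ & f(x)=\sum_{s}\sum_{a}r(s,a)x(s,a)\\ \text{s.t. }&\sum_a x(s,a)-\alpha\sum_t\sum_a p(s|t,a)x(t,a)=\beta(s)\quad\text{for } s\in\mathcal S,\\ &x\ge0,\quad x\in l_1.\end{aligned}$$
Let $f^\star$ be its optimal value, that is, the supremum of $f$ over the feasible region. The *occupancy measure* of a stationary, possibly randomized, policy $\sigma$ is
$$x_\sigma(s,a)\triangleq\sum_{n=0}^\infty\alpha^nP_\sigma^\beta\{S_n=s,\ A_n=a\},$$
where $P_\sigma^\beta$ is the law of the process under $\sigma$ when $S_0$ has distribution $\beta$. We need only one fact about (D), and only to translate the theorem into the language of policies.

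**Proposition 3.1** *The feasible solutions of (D) are exactly the occupancy measures $x_\sigma$ of stationary policies, and $f(x_\sigma)=\beta^TV_\sigma$. Consequently, for every stationary $\sigma$,*
$$\beta^TV_\sigma\le f^\star\le\beta^TV^\star.\tag{8}$$

**Proof:** In Appendix B.

## 4 Simplex Algorithm

The algorithm moves among stationary deterministic policies, whose occupancy measures are the basic feasible solutions of [7]. A *pivot* changes the action at one state.

### 4.1 Approximating Reduced Costs

Fix a stationary deterministic policy $\sigma$ and an integer $N\ge1$. Let $y^N(s)=0$ for $s>N$, and determine the other values from
$$y^N(s)=r(s,\sigma(s))+\alpha\sum_{t=1}^Np(t|s,\sigma(s))y^N(t)\quad\text{for } s\le N.\tag{9}$$
This system has a unique solution, because its right side is an $\alpha$-contraction in the maximum norm. Let $\tau\triangleq\inf\{n\ge0:S_n>N\}$, which may be infinite. Then
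$$y^N(s)=E_\sigma^s\sum_{n<\tau}\alpha^nr(S_n,A_n),\tag{10}$$
since the right side vanishes for $s>N$ and, by conditioning on the first transition, satisfies (9). Thus $|y^N|\le Lw$ by (3). In particular, (5) holds for the *approximate reduced costs* $\gamma_{y^N}(s,a)$, each of which is a finite sum.

To state the error bound, put
$$e_N(s)\triangleq\begin{cases}L\,E_\sigma^s\displaystyle\sum_{n=1}^\infty\alpha^nw(S_n)\mathbf 1\{S_n>N\}&\text{if } s\le N,\\[2mm] Lw(s)&\text{if } s>N,\end{cases}$$
and, for $s\le N$,
$$\delta(\sigma,s,a,N)\triangleq e_N(s)+\alpha\sum_tp(t|s,a)e_N(t).\tag{11}$$
Splitting the last sum into $t\le N$ and $t>N$ shows that this is exactly the quantity in equation (19) of [7].

**Lemma 4.1** *For $s\le N$ and $a\in\mathcal A$, we have $|\gamma_{V_\sigma}(s,a)-\gamma_{y^N}(s,a)|\le\delta(\sigma,s,a,N)$.*

**Proof:** By (4) and (11), it suffices to show that $|V_\sigma-y^N|\le e_N$. At states beyond $N$, this is the bound $|V_\sigma|\le Lw$. For $s\le N$, (10) and the Markov property give
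$$V_\sigma(s)-y^N(s)=\sum_{n=1}^\infty\alpha^nE_\sigma^s\big[V_\sigma(S_n)\mathbf 1\{\tau=n\}\big].$$
Since $|V_\sigma|\le Lw$, and $\tau=n$ implies $S_n>N$, the right side is at most $e_N(s)$ in absolute value. □

The last assumption of [7], stated there in (22), is the following.

**A4** *There are numbers $\bar\delta(s,a,N)$, for $s\le N$ and $a\in\mathcal A$, such that $\bar\delta(s,a,N)\ge\delta(\sigma,s,a,N)$ for every stationary deterministic $\sigma$, and $\bar\delta(s,a,N)\to0$ as $N\to\infty$ for each fixed $(s,a)$.*

### 4.2 Simplex Algorithm

**The algorithm of Lee, Epelman, Romeijn, and Smith [7]**

1. Choose a stationary deterministic policy $\sigma^1$ and let $k=1$.
2. For $N=1,2,\ldots$:
   - (a) Solve (9) with $\sigma=\sigma^k$. Denote the resulting approximate reduced costs by $\gamma^{k,N}$.
   - (b) Choose a *candidate* $(s',a')$ maximizing $\beta(s)\gamma^{k,N}(s,a)$ over $s\le N$ and $a\in\mathcal A$, with ties broken arbitrarily.
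   - (c) If $\gamma^{k,N}(s',a')>\bar\delta(s',a',N)$, record $(s^k,a^k)=(s',a')$ and $N(k)=N$, and go to Step 3.
3. Obtain $\sigma^{k+1}$ from $\sigma^k$ by changing the action at $s^k$ to $a^k$. Increase $k$ by one and return to Step 2.

By (9), a pair $(s,\sigma^k(s))$ has approximate reduced cost zero and cannot pass the test in Step 2(c). Excluding such pairs from Step 2(b) therefore gives the same pivots. Each pass through Step 2 is a finite computation, provided $\sigma^1$ and $\bar\delta$ can be evaluated finitely.

We write $y^k\triangleq V_{\sigma^k}$, $\gamma^k\triangleq\gamma_{y^k}$, $x^k\triangleq x_{\sigma^k}$, and $f^k\triangleq f(x^k)=\beta^Ty^k$. If Step 2 never terminates in some iteration $k$, the algorithm keeps that policy forever, and we set $\sigma^j=\sigma^k$ for all $j>k$.

### 4.3 Proof of Convergence

Assume A1–A4 and (2). Both termination and convergence follow from the next inequality.

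**Lemma 4.2** *Let $(s',a')$ be the candidate in iteration $k$ at truncation size $N$. For all $s\le N$ and $a\in\mathcal A$,*
$$\beta(s)\big[\gamma^k(s,a)-\bar\delta(s,a,N)\big]\ \le\ \beta(s')\gamma^{k,N}(s',a')\ \le\ C\beta(s')w(s').\tag{12}$$

**Proof:** By Lemma 4.1 and A4, the left side is at most $\beta(s)\gamma^{k,N}(s,a)$, and the candidate maximizes this quantity. The second inequality is (5). □

We next check that pivots improve the policy, and that a pivot is found whenever improvement is possible.

**Lemma 4.3** *If iteration $k$ performs a pivot, then $y^{k+1}\ge y^k$ and $y^{k+1}(s^k)>y^k(s^k)$.*

**Proof:** Step 2(c), Lemma 4.1, and A4 give $\gamma^k(s^k,a^k)>0$. By (6), $\gamma^k(s,\sigma^{k+1}(s))=0$ for $s\ne s^k$. Apply (7) with $\pi=\sigma^{k+1}$ and $y=y^k$. Every term is nonnegative, and the first is positive when the initial state is $s^k$. □

**Lemma 4.4** *Iteration $k$ performs a pivot if and only if $\sigma^k$ is not optimal.*

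**Proof:** If it performs a pivot, then $\sigma^k$ is not optimal, by Lemma 4.3.

Conversely, suppose that $\sigma^k$ is not optimal and Step 2 runs forever. By Lemma 2.2, there are $(s,a)$ and $\epsilon>0$ with $\beta(s)\gamma^k(s,a)>\epsilon$. For all large $N$, (12) and A4 show that the candidate satisfies
$$\epsilon<\beta(s')\gamma^{k,N}(s',a')\le C\beta(s')w(s').$$
So $s'$ lies in $F\triangleq\{t:C\beta(t)w(t)>\epsilon\}$, which is finite by (2). For large $N$, A4 gives $\beta(t)\bar\delta(t,b,N)<\epsilon$ for all $(t,b)\in F\times\mathcal A$. The candidate then passes the test in Step 2(c), a contradiction. □

The following theorem contains Theorem 4.13 of [7], together with Corollaries 4.7 and 4.8 and Lemma 4.10 there.

**Theorem 4.5** *For any initial policy and any tie-breaking, $y^k$ increases pointwise to $V^\star$, and*
$$\lim_{k\to\infty}f^k=f^\star=\beta^TV^\star.$$
*Step 2 terminates in iteration $k$ exactly when $x^k$ is not optimal for (D), and then $f^{k+1}>f^k$.*

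**Proof:** By Lemmas 2.1 and 4.3, $y^k$ increases pointwise to a function $\bar y$ with $|\bar y|\le Lw$ and $\bar y\le V^\star$. If there are only finitely many pivots, then $\bar y=V^\star$ by Lemma 4.4.

Suppose there are infinitely many. The policies $\sigma^k$ are distinct by Lemma 4.3, and for each $M$ only $|\mathcal A|^M$ stationary deterministic policies agree with $\sigma^1$ beyond state $M$. Hence $s^k\to\infty$ along some subsequence. Along it, $N(k)\to\infty$ as well, because $N(k)\ge s^k$.

Fix $(s,a)$. For all large $k$ in the subsequence, (12) gives
$$\gamma^k(s,a)\le\bar\delta(s,a,N(k))+\frac{C\beta(s^k)w(s^k)}{\beta(s)}.$$
The right side tends to zero by A4 and (2). The left side tends to $\gamma_{\bar y}(s,a)$ by A2 and dominated convergence. Thus $\gamma_{\bar y}\le0$ everywhere, and Lemma 2.2 gives $V^\star\le\bar y$.

In both cases $\bar y=V^\star$. By (2) and dominated convergence, $f^k=\beta^Ty^k\to\beta^TV^\star$, and (8) identifies this limit with $f^\star$. Finally, since $\beta>0$, we have $f^k=f^\star$ if and only if $y^k=V^\star$. The last assertion therefore follows from Lemmas 4.3 and 4.4. □

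**Remark 4.6** The existence of an optimal policy was not used, and it now follows. For each $s$, let $\sigma(s)$ be any action that equals $\sigma^k(s)$ for infinitely many $k$. Passing to the limit in (6) along those $k$ gives $\gamma_{V^\star}(s,\sigma(s))=0$. By (7), $V_\sigma=V^\star$, so $x_\sigma$ attains $f^\star$.

## 5 Discussion and Future Research

The proof that $y^k\uparrow V^\star$ uses the weights in Step 2(b) only through their positivity and the limit $\beta(s)w(s)\to0$. Theorem 4.5 therefore holds, with the same proof, if that step uses any positive weights $\rho$ with $\rho(s)w(s)\to0$. These weights need not be summable or related to $\beta$. Likewise, each iteration may try any sequence of truncation sizes tending to infinity, such as successive doublings.

The decay condition cannot simply be dropped. Let every state be absorbing, with two actions that earn $0$ and $1-2^{-s}$, and take $w\equiv\rho\equiv1$. Here $\delta\equiv0$, so $\bar\delta(s,a,N)=\mathbf 1\{s=N\}$ satisfies A4. Starting from the policy that earns nothing, the candidate is always at state $N$ and always fails the test.

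The counting argument shows that an infinite run pivots beyond state $M$ within its first $|\mathcal A|^M$ pivots. This is enough for convergence, but it is exponential in $M$. Finding a useful iteration bound, a question raised in [7], would require a finer argument.

## A Proof of Lemma 2.1

For $u\ge0$, define $(Uu)(s)\triangleq\alpha\max_a\sum_tp(t|s,a)u(t)$. Under any policy, conditioning on the history gives $\alpha E_\pi^su(S_{m+1})\le E_\pi^s(Uu)(S_m)$. Applying this $n$ times,
$$\alpha^nE_\pi^sw(S_n)\le(U^nw)(s).$$
Equality holds for a Markov deterministic policy that, in each period $m<n$, takes an action attaining the maximum in $U(U^{n-m-1}w)$. Hence A3 gives $U^Jw\le\lambda w$, while A2 gives $Uw\le\alpha\kappa w$.

Since $U$ is monotone and positively homogeneous, $U^{iJ+j}w\le\lambda^i(\alpha\kappa)^jw$. Summing over $i\ge0$ and $0\le j<J$ proves (3). The bound on $V_\pi$ follows from A1. □

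## B Proof of Proposition 3.1

Every nonnegative $x\in l_1$ factors as $x(s,a)=m(s)\sigma(a|s)$, where $m(s)=\sum_ax(s,a)$ and $\sigma$ is a stationary policy, chosen arbitrarily where $m(s)=0$. Let $P_\sigma(s|t)\triangleq\sum_a\sigma(a|t)p(s|t,a)$. The equality constraints of (D) then read
$$m(s)=\beta(s)+\alpha\sum_tm(t)P_\sigma(s|t)\quad\text{for } s\in\mathcal S.$$
For each fixed $\sigma$, the right side is an $\alpha$-contraction of $l_1$. Iterating from zero shows that its unique fixed point is $m(s)=\sum_n\alpha^nP_\sigma^\beta\{S_n=s\}$. So the feasible solutions are exactly the measures $x_\sigma$.

By A1, (2), and (3), $\sum_{s,a}|r(s,a)|x_\sigma(s,a)\le L\beta^Tw<\infty$. We may therefore exchange the order of summation, which gives $f(x_\sigma)=\beta^TV_\sigma$. Since $V_\sigma\le V^\star$, (8) follows. □
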